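\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{hyperref, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\Sp}{\mathcal S}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\xt}{\tilde{x}}

\begin{document}

\title{A Short Proof of the Zero-Error Coding Theorem for Duplication Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $q$-ary $(\ell,r)$-duplication channel inserts, after each substring of
length $\ell$ of its input, up to $r$ copies of that substring.
For all $q\ge2$ and all finite $\ell,r\ge1$, Kova\v{c}evi\'c determined its
zero-error capacity. He did so by constructing, for an associated channel that
inserts zeros, a largest zero-error code among the words of length at most $n$
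that begin with a non-zero symbol.
We give a short, self-contained proof of both results.
Optimality is derived from the observation that any error pattern can be
completed to the maximal one by a second pass through the channel. This step
needs no calculation with run lengths and no criterion for confusability.
The capacity is then read off from a geometric series.
\end{abstract}

\section{Introduction and Preliminaries}
\label{sec:intro}

\IEEEPARstart{D}{uplication} errors occur when a receiver samples a signal too
fast and reads some symbols repeatedly, and also when a stored DNA molecule
acquires a tandem repeat \cite{jain}.
Exact capacity formulas for channels with such errors are scarce.
One of them is due to Kova\v{c}evi\'c \cite{kovacevic}, who solved the
zero-error problem when the duplicated substrings have a fixed length and the
number of copies at each position is bounded.

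The longest part of his proof is the converse, in which a map that shortens
runs of zeros is shown, by inequalities between run lengths, to preserve
non-confusability.
The purpose of this note is to replace that part by a simple property of the
channel. The symbols of an input all survive in the output, so the errors that
they did not suffer in one transmission can be inflicted on them in another.
Consequently, all outputs of a given input have an output in common.

This section fixes the model and reviews earlier arguments.
The theorems are stated and proved in Section~\ref{sec:main}.

\subsection{The Channel Model}
\label{sec:channel}

Fix integers $q\ge2$, $\ell\ge1$, $r\ge1$, and let $\A_q=\{0,1,\ldots,q-1\}$.
On input $\xt_1\cdots\xt_m$, the \emph{$(\ell,r)$-duplication channel} inserts
between $0$ and $r$ copies of $\xt_{k-\ell+1}\cdots\xt_k$ after $\xt_k$, for
each $k=\ell,\ldots,m$.
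All these error patterns have positive probability, and only the set of
possible outputs will matter.

On input $\bs x=x_1\cdots x_m$, the \emph{$(\ell,r)$-$0$-insertion channel} can
produce exactly the words
\begin{equation}
\label{eq:channel}
  \bs y = x_1\,0^{a_1\ell}\,\cdots\,x_m\,0^{a_m\ell},
  \qquad a_1,\ldots,a_m\in\{0,\ldots,r\},
\end{equation}
where $0^u$ is a string of $u$ zeros. We then write $\bs x\leadsto\bs y$.
Its \emph{restricted} version allows only $a_k=0$ for $k<\ell$.

The two models are linked by a known change of variables \cite{dolecek,jain}.
Put $x_k=\xt_k-\xt_{k-\ell} \pmod q$, with $\xt_k=0$ for $k\le0$.
This is a bijection on words that preserves the length and the first symbol.
When an output of the duplication channel is written from left to right, each
inserted copy repeats the last $\ell$ symbols written. It therefore contributes
$\ell$ zero differences. It also leaves the last $\ell$ symbols as they were,
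so the differences at the original symbols do not change.
Thus the bijection turns the duplication channel into the restricted
$0$-insertion channel.

\subsection{Terminology and Conventions}

Two words are \emph{confusable} if they have a common output, and a
\emph{zero-error code} is a set of pairwise non-confusable words.
Let $\Sp_q$ be the set of words that begin with a non-zero symbol, and
$\Sp_q(n)$ the set of those of length at most $n$.
As in \cite{kovacevic}, the zero-error capacity of the duplication channel is
\begin{equation}
  C_0^{\textnormal{dupl}}(q,\ell,r)=\limsup_{n\to\infty}\frac1n\log D(n),
\end{equation}
where $D(n)$ is the largest size of a zero-error code in $\Sp_q(n)$ for that
channel, and logarithms are binary.

A \emph{block} is a word $\sigma\,0^{b-1}$ with $\sigma\ne0$ and $b\ge1$.
Each word of $\Sp_q$ splits into blocks in exactly one way.
For a set $\B$ of blocks, $\B^*$ denotes the set of their concatenations.
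The length of $\bs x$ is written $|\bs x|$.

\subsection{Related Work and Main Results}

Theorems~\ref{thm:codes} and~\ref{thm:cap} below, and the codes appearing in
them, are those of \cite[Thms~1 and~2]{kovacevic}.
The plan of mapping an arbitrary code injectively into a candidate code goes
back to Shannon's adjacency reducing mappings \cite{shannon}, and the map we use
is the one in \cite{kovacevic}.

The same plan has been followed for neighboring channels.
Yeung, Cai, Ho, and Wagner \cite{yeung} treated runs stretched by a bounded
factor in continuous time. For a similar model, Shaviv, \"Ozg\"ur, and Arbabian
\cite[Lem.~2 and Thm~3]{shaviv} round the run lengths down and apply a criterion
for confusability in terms of their ratios.
Kova\v{c}evi\'c, Stojakovi\'c, and Tan \cite[Thm~3]{kst} observe that the output
sets of their code for the shift channel tile the space, and then appeal to
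Shannon's theorem. We also start from a tiling.
For $r=\infty$, Jain, Farnoud, Schwartz, and Bruck \cite{jain} showed that two
words are confusable exactly when they reduce to the same duplication-free word.
Confusability is then an equivalence relation, as it is for the sticky channels
with unbounded repetition counts in \cite[Prop.~5]{kovacevic26}.
For finite $r$ it is not transitive.

Our contribution is the proof. The completion property (B) below takes the place
of the converse calculation in \cite{kovacevic}, and the tiling property (A)
replaces the pairwise comparison of codewords.
For the capacity, we use the standard method of finding a radius of convergence
(see, e.g., \cite{bocherer,flajolet}) in place of the recurrence and the
location of its complex roots. No outside result beyond the root test is needed.
We also verify that the first $\ell-1$ positions, where the two channels differ,
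do not affect the capacity.
The further results of \cite{kovacevic}, on monotonicity in the parameters and
on the constant-weight capacity, are not reproved here.

\section{Error-Free Communication Under\\Bounded Duplications}
\label{sec:main}

We first find optimal codes for the $0$-insertion channel, and then count their
codewords to obtain the capacity of the duplication channel.

\subsection{Optimal Zero-Error Codes}

For $1\le i\le\ell$ and $j\ge0$ let
\begin{equation}
\label{eq:b}
  b_{i,j}=\frac{(ri+1)(r\ell+1)^j-1}{r}.
\end{equation}
Equivalently,
\begin{equation}
\label{eq:rec}
  b_{i,0}=i,\qquad b_{i,j+1}=(r\ell+1)\,b_{i,j}+\ell .
\end{equation}
Let $\B$ be the set of all blocks whose length is one of the $b_{i,j}$, and put
\begin{equation}
  \C_{q,\ell,r}(n)=\B^*\cap\Sp_q(n).
\end{equation}

For example, take $q=2$ and $\ell=r=1$. The blocks of $\B$ have lengths
$1,3,7,\ldots$, and their outputs have lengths in $\{1,2\}$, $\{3,\ldots,6\}$,
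$\{7,\ldots,14\},\ldots$, without gaps or overlaps.
The codeword $1001$ can produce both $10001$ and $10010$. Neither of these can
produce the other, but both can produce $10000010$, the longest output of
$1001$. The proof consists of these two observations in general form.

\begin{theorem}
\label{thm:codes}
For every $n\ge1$, the set $\C_{q,\ell,r}(n)$ is a zero-error code for the
$(\ell,r)$-$0$-insertion channel, and no zero-error code in $\Sp_q(n)$ for this
channel is larger.
\end{theorem}

\begin{IEEEproof}
\emph{(A) Every word of $\Sp_q$ is an output of exactly one word of $\B^*$.}

The outputs of a block of length $b$ are the blocks with the same first symbol
and with length in
\[
  \{b,\ b+\ell,\ \ldots,\ (r\ell+1)b\}.
\]
By \eqref{eq:rec}, the progression starting at $b_{i,j}$ stops one step short of
$b_{i,j+1}$. For fixed $i$ these progressions therefore partition
$\{i,i+\ell,i+2\ell,\ldots\}$, and together they partition the positive
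integers. This proves (A) for one block. It follows for all words, because the
channel turns each input block into one output block, independently of the
others.

\emph{(B) If $\bs c=c_1\cdots c_m$ and $\bs c\leadsto\bs x$, then}
\[
  \bs x\leadsto\bar{\bs c}\coloneqq c_1\,0^{r\ell}\,\cdots\,c_m\,0^{r\ell}.
\]

Indeed, $\bs x=c_1\,0^{a_1\ell}\cdots c_m\,0^{a_m\ell}$ with $0\le a_k\le r$.
Insert $r-a_k$ copies of $0^\ell$ after the symbol $c_k$ of $\bs x$, for each
$k$, and nothing elsewhere.

By (A), no two words of $\C_{q,\ell,r}(n)$ share an output.
Now let $\C\subseteq\Sp_q(n)$ be any zero-error code, and for $\bs x\in\C$ let
$f(\bs x)$ be the word of $\B^*$ that can produce $\bs x$.
It is no longer than $\bs x$, so it lies in $\C_{q,\ell,r}(n)$.
If $f(\bs x)=f(\bs y)=\bs c$, then by (B) both $\bs x$ and $\bs y$ can produce
$\bar{\bs c}$, so $\bs x=\bs y$.
Thus $f$ is injective and $|\C|\le|\C_{q,\ell,r}(n)|$.
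\end{IEEEproof}

\begin{remark}[Packing and covering]
The converse used nothing about the numbers $b_{i,j}$ except that the outputs of
the code cover $\Sp_q(n)$. Property (B) alone shows that a zero-error code in
$\Sp_q(n)$ is never larger than a set of words whose outputs cover $\Sp_q(n)$.
In a general channel even a tiling does not imply optimality: if $1$ can
produce $1,2,3$, while $2$ and $3$ produce only themselves, then the outputs of
$\{1\}$ tile the space but $\{2,3\}$ is a larger zero-error code.
\end{remark}

\begin{remark}[Decoding and constant weight]
Applied to a received word, $f$ is the decoder.
Since $f$ preserves Hamming weight, the same proof shows that the words of
weight $w$ in $\C_{q,\ell,r}(n)$ form a largest zero-error code of weight $w$ in
$\Sp_q(n)$ for the $0$-insertion channel.
\end{remark}

\subsection{Zero-Error Capacity}

Let
\begin{equation}
\label{eq:v}
  v(t)=\sum_{\bs\beta\in\B}t^{|\bs\beta|}
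      =(q-1)\sum_{j=0}^{\infty}\sum_{i=1}^{\ell}t^{\,b_{i,j}} .
\end{equation}
The exponents $b_{i,j}$ are infinitely many distinct positive integers. Hence
$v$ increases continuously and strictly from $0$ to $\infty$ on $[0,1)$, and
diverges for $t\ge1$. So $v(t)=1$ has a unique positive solution $\rho$, and
$\rho<1$.

\begin{theorem}
\label{thm:cap}
For all $q\ge2$ and $\ell,r\ge1$, the zero-error capacity of the $q$-ary
$(\ell,r)$-duplication channel is
$C_0^{\textnormal{dupl}}(q,\ell,r)=-\log\rho$.
\end{theorem}

\begin{IEEEproof}
Write $M(n)=|\C_{q,\ell,r}(n)|$. A non-empty word $\bs c\in\B^*$ is counted by
$M(n)$ for every $n\ge|\bs c|$. Grouping such words by their number $w$ of
blocks gives, for $0<t<1$,
\begin{equation}
\label{eq:gf}
  \sum_{n\ge1}M(n)\,t^n
  =\sum_{\bs c}\frac{t^{|\bs c|}}{1-t}
  =\frac1{1-t}\sum_{w\ge1}v(t)^w .
\end{equation}
All terms are non-negative, and the right side is finite exactly when $t<\rho$.
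By the root test, $\limsup_{n}\frac1n\log M(n)=-\log\rho$.
It remains to check that
\begin{equation}
\label{eq:sandwich}
  M(n)\le D(n)\le q^\ell\bigl(M(n)+1\bigr).
\end{equation}
By Section~\ref{sec:channel}, $D(n)$ is the largest size of a zero-error code in
$\Sp_q(n)$ for the restricted $0$-insertion channel.
Restricting the channel only removes outputs, which gives the left inequality.
For the right one, take a zero-error code for the restricted channel.
Fewer than $q^\ell$ of its words are shorter than $\ell$.
Sort the others by their prefix $\bs p$ of length $\ell$.
The restricted channel can take $\bs p\bs z$ to $\bs p\bs y$ exactly when
$1\bs z\leadsto1\bs y$. So replacing $\bs p$ by the symbol $1$ turns each of the
at most $q^\ell$ classes into a zero-error code in $\Sp_q(n)$ for the
unrestricted channel. By Theorem~\ref{thm:codes}, each class has at most $M(n)$
words.
\end{IEEEproof}

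\subsection{Finite-Length Bounds}

The two theorems are now proved. As a supplement, a standard induction of
renewal type shows that the rates converge, and how quickly.

\begin{proposition}
\label{prop:finite}
For every $n\ge1$,
\begin{equation}
  (1-\rho)\,\rho^{-n}\le|\C_{q,\ell,r}(n)|+1\le\frac{\rho^{-n}}{1-\rho}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
The number $M(n)+1$, with $M(0)=0$, counts the words of $\B^*$ of length at most
$n$, including the empty word. Put $g(n)=\rho^n(M(n)+1)$. Sorting the non-empty
words by their first block gives
\[
  g(n)=\rho^n+\sum_{\bs\beta\in\B,\ |\bs\beta|\le n}
       \rho^{|\bs\beta|}\,g(n-|\bs\beta|).
\]
Over all of $\B$ the weights $\rho^{|\bs\beta|}$ sum to $1$. Those with
$|\bs\beta|>n$ sum to at most $(q-1)\rho^{n+1}/(1-\rho)\le\rho^n/(1-\rho)$,
because $(q-1)\rho\le v(\rho)=1$.
The weights in the display thus have a sum between $1-\rho^n/(1-\rho)$ and $1$.
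Starting from $g(0)=1$, induction on $n$ yields
$1-\rho\le g(n)\le1+\rho+\cdots+\rho^n$.
\end{IEEEproof}
\vspace{2mm}

Together with \eqref{eq:sandwich}, this gives $\log D(n)=-n\log\rho+O(1)$ for
fixed $q,\ell,r$.

The capacity is also unchanged if codes are taken in $\A_q^n$ instead of
$\Sp_q(n)$. The proof of the upper bound in \eqref{eq:sandwich} applies whatever
the first symbol of a codeword is.
In the other direction, at least $M(n)/n$ words of $\C_{q,\ell,r}(n)$ have a
common length. Since the one-symbol word $1$ is in $\B$, padding them with ones
gives as many words of $\C_{q,\ell,r}(n)$ of length exactly $n$.

\end{document}
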